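# When Does Stochastic Gradient Boosting Converge? Sharp Thresholds for Fully Grown Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient boosting fits each tree to a random fraction $q$ of the training set and adds it with a constant learning rate $\nu$. The same subsample chooses the splits and the leaf values, which puts the algorithm outside standard convergence theory. We determine when it converges for squared loss and fully grown greedy regression trees. Let $n^*$ be the size of the smallest dataset, free of conflicting labels, on which the expected training loss fails to tend to zero. As $\nu\to0$, we prove that $n^*$ stays bounded if $q<1/2$, is $\Theta(\log(1/\nu))$ if $q=1/2$, and equals $\exp((I(q)+o(1))/\nu)$ if $q>1/2$, for an explicit function $I$. Above one half, worst-case instability on $n$ points therefore sets in at learning rate $(I(q)+o(1))/\log n$. The convergence guarantee holds for every splitting rule. For the converse, we construct datasets on which the ordinary greedy rule gives omitted examples the most damaging predictions available, so that the expected loss grows exponentially.

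## 1 Introduction

Gradient boosting builds a predictor by repeatedly fitting a regression tree to the current residuals (Friedman, 2001). Stochastic gradient boosting (SGB) fits each tree to a fresh random subsample (Friedman, 2002), and is a standard option in libraries such as XGBoost (Chen and Guestrin, 2016). Users typically fix a subsampling rate and a learning rate for the whole run.

Without subsampling, each least-squares step is a descent step. With subsampling this can fail even on average, because a tree changes the predictions at examples that played no part in choosing its splits. Existing analyses typically decouple the splits from the responses or modify the update. Zhou and Hooker (2022) point out the difficulty of studying convergence of the standard boosting path. Ustimenko and Prokhorenkova (2021) state as an open question whether convergence can be guaranteed at a constant learning rate, and address it for a Langevin variant. We study the original algorithm:

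> **Q1:** *For which subsampling rates, constant learning rates and sample sizes is SGB guaranteed to minimize the training loss?*

We answer this question for squared loss and fully grown trees, with a sharp leading constant as the learning rate tends to zero. Such trees interpolate the data they see, so any failure to converge is caused by subsampling alone.

**One half is the critical subsampling rate.** A sampled example has its residual reduced. An omitted example receives another example's correction, which may have the opposite sign. The first effect dominates when $q>1/2$. When $q<1/2$, one fixed dataset defeats every sufficiently small learning rate. At $q=1/2$, the safe learning rate is exponentially small in the sample size.

**Rare sampling histories limit the learning rate.** Even for $q>1/2$, a large dataset contains a few examples that were recently omitted unusually often. Their residuals can exceed the previous maximum, and a tree can pass these values on to many other examples. A given example has such a history with probability about $e^{-I(q)/\nu}$. The process sustains itself once the sample size exceeds the reciprocal of this probability.

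**Greedy splitting gives no worst-case protection.** The splitting rule never sees omitted residuals, so one might expect it to be safer than an adversary. We show that greedy trees with a fixed feature order attain the adversarial threshold, including its constant.

We make three contributions.

- **Convergence at a constant learning rate.** For $q>1/2$ and small $\nu$, SGB converges geometrically on every consistent dataset with $\nu\log n\le I(q)-\varepsilon$. The guarantee does not depend on the dimension or geometry of the features.
- **A matching construction.** Explicit datasets make greedy SGB unstable once $\nu\log n\ge I(q)+\varepsilon$. Moreover, every pair $q,\nu\in(0,1)$ fails on some dataset.
- **The remaining regimes.** We determine the order of the smallest failing sample size for $q<1/2$ and for $q=1/2$.

## 2 Related Work

**Boosting on the full sample.** Convergence and rates are studied by Zhang and Yu (2005), Telgarsky (2012), and Lu and Mazumder (2020). The last paper allows random subsets of weak learners and explicitly distinguishes this from Friedman's sampling of examples. In these analyses each step is computed from the whole training set.

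**Boosting with subsampling.** Boulevard (Zhou and Hooker, 2022) averages its trees, and its convergence theorem assumes that tree structures are independent of the responses. Stochastic gradient Langevin boosting (Ustimenko and Prokhorenkova, 2021) adds Gaussian noise and shrinks the ensemble. Its guarantees concern a vanishing learning rate. Dombry and Esstafa (2020) derive the vanishing-rate limit for base learners that are linear in the responses. Zhou, Jin and Zhang (2019) analyze gradient-proportional sampling for logistic loss. A recent preprint (arXiv:2612.10720) computes high-dimensional test accuracy for linear base learners and extends its predictions to trees. To our knowledge, no earlier work identifies a sharp worst-case stability boundary for fully grown greedy trees.

**Interpolation and thresholds at one half.** Wyner et al. (2017) argue for boosting with large trees run to interpolation. Cornillon, Hengartner and Matzner-Løber (2014) observe that boosting nearest-neighbour smoothers can be unstable. Thresholds at which a datum is as likely to be absent as present occur for bagged nearest-neighbour classifiers (Hall and Samworth, 2005) and for two-task mini-batch Muon (Chen et al., 2026, Theorem 4.1). Our warmup uses the same comparison of restoring and outward drift as the latter result.

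## 3 Preliminaries

### 3.1 Notation and algorithm

A dataset consists of pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[n]$. All datasets are *consistent*: equal inputs have equal labels. Start from $f_0=0$ and write

$$
r_t=(y_i-f_t(x_i))_{i\in[n]},\qquad L_t=\frac{\|r_t\|_2^2}{n},\qquad M_t=\|r_t\|_\infty .
$$

In round $t$, the subsample $S_t$ contains each index independently with probability $q\in(0,1)$. Its members are *in-bag*, and the other points are *out-of-bag*. Rounds are independent.

A regression tree is grown on the in-bag residuals by the CART rule (Breiman et al., 1984). For a set $A$, let $s_A$ and $\mu_A$ be the sum and mean of its residuals. A coordinate split dividing the in-bag points of a node into nonempty parts $A,B$ reduces the squared error by

$$
\operatorname{gain}(A,B)=\frac{s_A^2}{|A|}+\frac{s_B^2}{|B|}-\frac{s_{A\cup B}^2}{|A\cup B|}
=\frac{|A||B|}{|A|+|B|}(\mu_A-\mu_B)^2. \tag{1}
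$$

Each node uses a split of maximal gain, with ties resolved by the lowest feature index and then the lowest threshold. Splitting continues until the in-bag residuals in each leaf are equal, and the leaf predicts their common value. An empty subsample gives the zero tree.

We add $\nu\in(0,1)$ times the tree to $f_t$. If $h_t\in\mathbb R^n$ lists the tree's values at the training points, then $r_{t+1}=r_t-\nu h_t$ and

$$
h_{t,i}=r_{t,i}\quad(i\in S_t),\qquad \|h_t\|_\infty\le M_t. \tag{2}
$$

Our convergence results use only (2). They therefore also cover arbitrary tie-breaking, randomized splits and one-nearest-neighbour learners.

### 3.2 Warmup: In-Bag Majorities Stabilize Small Steps

At a coordinate of magnitude $M_t$, the expected decrease in magnitude is at least $\nu(2q-1)M_t$. Replacing the maximum by a smooth norm turns this observation into an explicit bound.

**Proposition 3.1 (A non-asymptotic safe learning rate).** *Let the $S_t$ be i.i.d. random sets with $\mathbb P(i\in S_t)\ge q\ge1/2$ for every $i$. Suppose that $\kappa:=2q-1+\mathbb P(S_t=\emptyset)$ is positive. If (2) holds and*

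$$
\nu\le\frac{\kappa^2}{11\log(en)},
$$

*then $\mathbb E M_t^2\le e^{1-\kappa\nu t/2}M_0^2$ for all $t$.*

For independent sampling at $q=1/2$, we have $\kappa=2^{-n}$. The proposition also applies to sampling with replacement whenever the number of draws is at least $n\log2$. Appendix A gives the proof.

## 4 Stability at a Constant Learning Rate

### 4.1 Critical sample size: three regimes

Let $n^*(\nu,q)$ be the smallest size of a dataset, in any dimension, on which $\mathbb EL_t$ does not tend to zero. For $q>1/2$, define

$$
\Lambda(u)=\log\frac{q}{1-(1-q)e^u},\qquad
\theta_*=\log\frac q{1-q},\qquad
I(q)=\int_0^{\theta_*}\left(1-\frac{\Lambda(u)}u\right)du .
$$

The function $\Lambda$ is strictly convex, with $\Lambda(0)=0$ and $\Lambda(\theta_*)=\theta_*$. Hence $I(q)>0$.

**Theorem 4.1 (Critical sample size).** *Fix $q\in(0,1)$. Then $n^*(\nu,q)$ is finite for every $\nu\in(0,1)$. As $\nu\to0$, it behaves as follows.*

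**(i) Below one half.** *If $q<1/2$, then $n^*(\nu,q)=O(1)$.*

**(ii) At one half.** *If $q=1/2$, then $n^*(\nu,q)=\Theta(\log(1/\nu))$.*

**(iii) Above one half.** *If $q>1/2$, then $\nu\log n^*(\nu,q)\to I(q)$.*

The lower bounds on $n^*$ follow from Proposition 3.1 and Theorem 4.2. The upper bounds follow from Theorem 5.2. For scale, $I(0.8)\approx0.73$, and $I(q)\sim2(2q-1)^2$ as $q\downarrow1/2$.

Appendix E extends the theorem to uniformly random tie-breaking and to any constant initial predictor. It also extends parts (i) and (iii) to subsamples of fixed size $\lceil qn\rceil$, as in Friedman's formulation.

### 4.2 Convergence: a discounted count of omissions

Let $K_i(s,t)$ count the rounds in $[s,t)$ in which $i$ is in-bag. For a window length $T$ and $t\ge T$, put

$$
Y_i(t)=\nu\sum_{s=t-T}^{t-1}\mathbf 1\{i\notin S_s\}\,(1-\nu)^{K_i(s,t)}. \tag{3}
$$

An in-bag round multiplies $|r_{s,i}|$ by $1-\nu$, and an out-of-bag round adds at most $\nu M_s$. Therefore

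$$
|r_{t,i}|\le\Big((1-\nu)^{K_i(t-T,t)}+Y_i(t)\Big)\max_{t-T\le s<t}M_s. \tag{4}
$$

For long windows the first term is negligible, and the maximum contracts as long as every $Y_i(t)$ stays bounded below one. The constant $I(q)$ is the large-deviation cost of reaching one.

**Theorem 4.2 (Convergence up to the threshold).** *Fix $q>1/2$ and $\varepsilon\in(0,I(q))$. There are $\nu_0,c,C>0$, depending only on $q$ and $\varepsilon$, with the following property. Let the $S_t$ be i.i.d. random sets with $\mathbb P(i\in S_t)\ge q$ for every $i$, and suppose that (2) holds. If $\nu\le\nu_0$ and $\nu\log n\le I(q)-\varepsilon$, then*

$$
\mathbb EL_t\le\mathbb EM_t^2\le Ce^{-c\nu t}M_0^2\qquad\text{for all }t.
$$

The tree of round $t$ is bounded by $M_t$ everywhere, and $\sum_t\mathbb EM_t<\infty$. Thus, almost surely, $f_t$ converges uniformly on $\mathbb R^d$ to an interpolant. Appendix B proves the theorem.

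## 5 Greedy Trees: Attaining the Worst Case

### 5.1 Routing: extreme residuals reach omitted examples

To make (4) nearly tight, omitted positive examples should receive the most negative in-bag residual, and conversely. We arrange this with six blocks, whose sizes depend on integers $k$ and $H\ge2$.

| Block | Size | Label | Purpose |
|---|---|---|---|
| $P$ | $k$ | $+1$ | Carries positive residuals |
| $N$ | $k$ | $-1$ | Carries negative residuals |
| $D$ | $kH^2$ | $+1$ | Orients the root split |
| $Z_1$ | $kH^3$ | $0$ | Keeps the mean of one root child small |
| $Z_2,Z_3$ | $kH^4$ each | $0$ | Suppress competing root splits |

In total, $n\le3kH^4$. Each feature is the indicator of a set of points, and each $Z_\ell$ is always included whole or not at all. The features are listed in the following order, with unspecified ties in the ordering resolved arbitrarily.

- $\mathcal F_1$: all sets $Z_2\cup X$ with $X\subseteq D\cup Z_1$, by increasing $|X|$.
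- $\mathcal F_2$: all sets $Z_2\cup X$ with $X\subseteq D\cup Z_1\cup N$, by increasing $|X\cap N|-|X\cap D|$.
- $\mathcal F_3$: all sets $X$ and $N\cup(P\setminus X)$ with $X\subseteq P$, by increasing $|X|$.
- $\mathcal F_4$: all sets $Z_1\cup D\cup\{i\}\cup(N\setminus\{j\})$ with $i\in P$ and $j\in N$.

Call this dataset $\mathcal D(k,H)$. Two distinct points have equal inputs exactly when they lie in the same $Z_\ell$. The dataset is therefore consistent, and residuals stay constant on each $Z_\ell$. Write $Z=Z_1\cup Z_2\cup Z_3$.

For $\Gamma\ge1$, call a residual vector and subsample $(r,S)$ *$\Gamma$-regular* if, after multiplying $r$ by a positive constant:

1. $r_i\in[1,\Gamma]$ on $P$, $-r_i\in[1,\Gamma]$ on $N$, $r_i\in(0,\Gamma]$ on $D$, and $|r_i|\le1/n$ on $Z$;
2. $S$ contains at least two points of each of $P,N$, and at least a $1/\Gamma$ fraction of each $Z_\ell$;
3. $s_{S\cap D}\ge|D|/\Gamma$.

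Set $m_P=\max_{i\in S\cap P}r_i$ and $m_N=\min_{j\in S\cap N}r_j$.

**Proposition 5.1 (Extremal routing).** *If $H\ge200\Gamma^4$ and $(r,S)$ is $\Gamma$-regular, the greedy tree on $\mathcal D(k,H)$ has the following values.*

**(i) Extreme transfer.** *Every out-of-bag point of $P$ receives $m_N$, and every out-of-bag point of $N$ receives $m_P$.*

**(ii) Auxiliary blocks.** *Every out-of-bag point of $D$ receives the residual of some in-bag point of $N$. Every point of $Z$ receives its own residual.*

The block $D$ makes the root child containing most of $N$ the child with the larger mean. The greedy rule therefore moves the largest sampled residual of $P$ into that child and the smallest sampled residual of $N$ out of it. The feature order then keeps the omitted examples with these two points. Appendix C gives the details.

### 5.2 Instability: repeated doubling

Call a dataset *$(\tau,\eta)$-unstable* if, for every integer $J\ge1$,

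$$
\mathbb P\big(M_{j\tau}\ge2^j\text{ for all }1\le j\le J\big)\ge(1-\eta)^J.
$$

When $\eta\le1/2$, this gives $\mathbb EL_{J\tau}\ge2^J/n$ for all $J$. When $\eta$ is small, it also describes a typical run for any number of doublings much smaller than $1/\eta$.

**Theorem 5.2 (Unstable datasets).** *Fix $q\in(0,1)$ and $\varepsilon>0$. For all sufficiently small $\nu$, some $\mathcal D(k,H)$ is $(\tau,e^{-\nu^{-1/4}})$-unstable, with the following parameters.*

**(i) Below one half.** *If $q<1/2$, the dataset depends only on $q$, and $\tau=O(1/\nu)$.*

**(ii) At one half.** *If $q=1/2$, then $n=O(\log(1/\nu))$ and $\tau=O(\nu^{-3})$.*

**(iii) Above one half.** *If $q>1/2$, then $n\le e^{(I(q)+\varepsilon)/\nu}$ and $\tau=O(\nu^{-1}\log(1/\nu))$.*

*Moreover, for any fixed $q,\nu,\eta\in(0,1)$, some $\mathcal D(k,H)$ is $(\tau,\eta)$-unstable for some $\tau$.*

The three parts have different causes. In (i), the average drift already points outward. In (ii), the leading drift cancels, and growth comes from the gap between the largest residual of a block and its mean. In (iii), growth is driven by rare sampling histories. Appendix D proves all three.

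## 6 Conclusion

For squared loss and fully grown trees, we have determined the worst-case stability boundary of stochastic gradient boosting as the learning rate tends to zero. Below a subsampling rate of one half, reducing the learning rate does not restore convergence. At one half, the learning rate must be exponentially small in the sample size. Above one half, the threshold is asymptotically $I(q)/\log n$, and ordinary greedy trees attain it.

The unstable datasets have exponentially many features, so the thresholds are sharp among dimension-free guarantees. Larger learning rates may be safe in fixed dimension. Our divergence statements hold in expectation for all time and with high probability over long horizons. They do not determine the almost-sure limit of an unstable run. We do not treat depth-limited trees or classification losses.

### AI use statement

This manuscript, including its proofs, was prepared by an AI system. It reports no experiments.

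## References

- L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. 1984.
- T. Chen and C. Guestrin. XGBoost: A scalable tree boosting system. *KDD*, 2016.
- X. Chen, B. Li, L. Wang and P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.
- P.-A. Cornillon, N. Hengartner and E. Matzner-Løber. Recursive bias estimation for multivariate regression smoothers. *ESAIM: Probability and Statistics*, 2014.
- C. Dombry and Y. Esstafa. Behavior of linear L2-boosting algorithms in the vanishing learning rate asymptotic. arXiv:2012.14657, 2020.
- L. Dümbgen, S. van de Geer, M. Veraar and J. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 2010.
- J. Friedman. Greedy function approximation: A gradient boosting machine. *Annals of Statistics*, 2001.
- J. Friedman. Stochastic gradient boosting. *Computational Statistics & Data Analysis*, 2002.
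- P. Hall and R. Samworth. Properties of bagged nearest neighbour classifiers. *JRSS B*, 2005.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.
- H. Lu and R. Mazumder. Randomized gradient boosting machine. *SIAM Journal on Optimization*, 2020.
- *Small steps or many trees? An exact theory of boosting in high dimensions.* arXiv:2612.10720, 2026.
- M. Telgarsky. A primal-dual convergence analysis of boosting. *JMLR*, 2012.
- A. Ustimenko and L. Prokhorenkova. SGLB: Stochastic gradient Langevin boosting. *ICML*, 2021.
- A. Wyner, M. Olson, J. Bleich and D. Mease. Explaining the success of AdaBoost and random forests as interpolating classifiers. *JMLR*, 2017.
- T. Zhang and B. Yu. Boosting with early stopping: Convergence and consistency. *Annals of Statistics*, 2005.
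- D. C. Zhou, Z. Jin and T. Zhang. A fast sampling gradient tree boosting framework. arXiv:1911.08820, 2019.
- Y. Zhou and G. Hooker. Boulevard: Regularized stochastic gradient boosted trees and their limiting distribution. *JMLR*, 2022.

# Appendix

**Roadmap.** Appendices A and B contain the convergence proofs. Appendix C analyzes a single greedy tree on $\mathcal D(k,H)$. Appendix D uses that analysis to prove instability. Appendix E covers variants of the algorithm.

## A Small Steps: Proof of Proposition 3.1

For $p\ge2$, the function $V(r)=\|r\|_p^2$ satisfies

$$
V(r+v)\le V(r)+\langle\nabla V(r),v\rangle+(p-1)V(v)
$$

(Dümbgen et al., 2010). For $r\ne0$, its gradient has coordinates $2\|r\|_p^{2-p}|r_i|^{p-1}\operatorname{sgn}(r_i)$.

Take $p=2\log(en)/\kappa$. Since $\kappa\le1$, we have $p\ge2$ and $n^{1/p}\le e^{\kappa/2}\le1+\kappa$.

Condition on the past and write $r=r_t$, $h=h_t$. The probability that $i$ is omitted from a nonempty subsample is at most $q-\kappa\le1/2$. By (2), whenever $r_i\neq0$,

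$$
\operatorname{sgn}(r_i)\,\mathbb Eh_i\ge q|r_i|-(q-\kappa)\|r\|_p .
$$

Hölder's inequality gives $\sum_i|r_i|^{p-1}\le n^{1/p}\|r\|_p^{p-1}$. Hence

$$
\mathbb E\langle\nabla V(r),h\rangle\ge2\big(q-(q-\kappa)(1+\kappa)\big)V(r)\ge\kappa V(r).
$$

Also $V(h)\le n^{2/p}\|r\|_\infty^2\le eV(r)$. Since $4e<11$, the hypothesis implies $ep\nu\le\kappa/2$, and so

$$
\mathbb EV(r-\nu h)\le(1-\kappa\nu+ep\nu^2)V(r)\le(1-\kappa\nu/2)V(r).
$$

Iterate and use $M_t^2\le V(r_t)\le eM_t^2$. ∎

## B Large Deviations and the Convergence Threshold

Throughout this appendix $q>1/2$. Write $\Psi(\theta)=\int_0^\theta\Lambda(u)\,du/u$, so that $I:=I(q)=\theta_*-\Psi(\theta_*)$.

### B.1 Tails of the omission count

**Lemma B.1.** *Let $Y=Y_i(t)$ be defined by (3).*

**(i) Upper bound.** *If the inclusion probability is at least $q$, then for every $T$, $\nu$ and $\delta>0$,*

$$
\mathbb P(Y\ge1-\delta)\le\exp\big(\theta_*-(I-\theta_*\delta)/\nu\big).
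$$

**(ii) Lower bound.** *Suppose the inclusion probability equals $q$. For every $\varepsilon>0$ there are $\delta,C>0$ such that, with $T=\lceil C/\nu\rceil$ and all sufficiently small $\nu$,*

$$
\mathbb P(Y\ge1+\delta)\ge e^{-(I+\varepsilon)/\nu}.
$$

*Proof.* Read the inclusion sequence of $i$ backwards from round $t-1$, extending it indefinitely by independent draws. Let $G_0$ count the omissions before the first inclusion, and let $G_j$ count those between inclusions $j$ and $j+1$. These variables are independent and geometric. At inclusion probability $q$, their log moment generating function is $\Lambda$. At a larger inclusion probability they are stochastically smaller.

(i) We have $Y\le\nu\sum_{j\ge0}(1-\nu)^jG_j$. Since $\Lambda$ is increasing,

$$
\log\mathbb Ee^{\theta_*Y/\nu}\le\sum_{j\ge0}\Lambda(\theta_*e^{-\nu j})
\le\Lambda(\theta_*)+\int_0^\infty\Lambda(\theta_*e^{-\nu s})\,ds
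=\theta_*+\frac{\Psi(\theta_*)}{\nu}.
$$

Markov's inequality gives the claim.

(ii) We use Cramér's change of measure. Choose $\theta$ slightly larger than $\theta_*$, and then $v\in(0,1)$ small, so that

$$
x:=\frac{\Lambda(\theta)-\Lambda(\theta v)}\theta>1,\qquad
\theta x-\Psi(\theta)+\Psi(\theta v)<I+\frac\varepsilon2 .
$$

This is possible because $\Lambda(u)/u$ is strictly increasing and equals one at $\theta_*$. Put

$$
\delta=\min\Big\{\frac{x-1}2,\frac\varepsilon{4\theta}\Big\},\quad
m=\Big\lceil\frac{\log(1/v)}\nu\Big\rceil,\quad
\theta_j=\theta(1-\nu)^j,\quad
\widetilde Y=\nu\sum_{j<m}(1-\nu)^jG_j .
$$

Let $\widetilde{\mathbb P}$ have density $\exp\big(\theta\widetilde Y/\nu-\sum_{j<m}\Lambda(\theta_j)\big)$. Under this measure the $G_j$ remain independent, with means $\Lambda'(\theta_j)$ for $j<m$ and uniformly bounded variances. Riemann sums give

$$
\nu\sum_{j<m}\Lambda(\theta_j)\to\Psi(\theta)-\Psi(\theta v),\qquad
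\widetilde{\mathbb E}\widetilde Y\to\int_v^1\Lambda'(\theta w)\,dw=x .
$$

The variance of $\widetilde Y$ is $O(\nu)$, and $\sum_{j<m}(G_j+1)$ has mean $O(1/\nu)$. For large $C$ and small $\nu$, the event

$$
E=\Big\{|\widetilde Y-x|\le\delta,\ \sum_{j<m}(G_j+1)\le T\Big\}
$$

therefore has $\widetilde{\mathbb P}(E)\ge1/2$. On $E$ we have $Y\ge\widetilde Y\ge1+\delta$. Changing the measure back,

$$
\mathbb P(E)\ge\tfrac12\exp\Big(\sum_{j<m}\Lambda(\theta_j)-\frac{\theta(x+\delta)}\nu\Big)\ge e^{-(I+\varepsilon)/\nu}
$$

for small $\nu$. ∎

### B.2 Proof of Theorem 4.2

Let $\delta=\varepsilon/(4\theta_*)<1/4$. Choose $C_0$ with $e^{-qC_0/2}\le\delta$ and $qC_0/8\ge I$, and set $T=\lceil C_0/\nu\rceil$. A Chernoff bound gives

$$
\mathbb P\big((1-\nu)^{K_i(t-T,t)}>\delta\big)\le\mathbb P\big(K_i(t-T,t)<qT/2\big)\le e^{-qT/8}\le e^{-I/\nu}.
$$

Fix an integer $J$ with $(1-\delta)^Je^{C_0+1}\le1/2$. Let $E$ be the event that

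$$
(1-\nu)^{K_i(t-T,t)}\le\delta\quad\text{and}\quad Y_i(t)\le1-2\delta
$$

for all $i$ and all $T\le t\le JT$. By Lemma B.1(i) and $n\le e^{(I-\varepsilon)/\nu}$,

$$
\mathbb P(E^c)\le nJT(1+e^{\theta_*})e^{-(I-\varepsilon/2)/\nu}=O\big(\nu^{-1}e^{-\varepsilon/(2\nu)}\big).
$$

Always $M_{t+1}\le(1+\nu)M_t$, so $M_t\le e^{C_0+1}M_0$ for $t<T$. On $E$, induction using (4) gives

$$
M_t\le(1-\delta)^{\lfloor t/T\rfloor}e^{C_0+1}M_0\qquad(t\le JT).
$$

Thus $M_{JT}\le M_0/2$ on $E$, while $M_{JT}\le e^{J(C_0+1)}M_0$ in all cases. For small $\nu$ it follows that $\mathbb EM_{JT}^2\le M_0^2/2$.

The same estimate holds conditionally on the past for each successive block of $JT=O(1/\nu)$ rounds. Within a block, $M_t$ grows by at most a constant factor. The theorem follows. ∎

## C Extremal Routing: Proof of Proposition 5.1

Rescale $r$ as in the definition of regularity. We use two observations.

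*Moving a point.* If an in-bag point is strictly closer to the other part's mean than to its own, moving it strictly increases the gain. This is the usual $k$-means argument: the squared error about the old means falls, and recomputing the means cannot raise it.

*Feature order.* The gain depends only on the in-bag partition. The selected feature is therefore the first one that induces the selected partition.

### C.1 The root

Let $s=s_{S\cap D}$, so $kH^2/\Gamma\le s\le kH^2\Gamma$. The total absolute residual on $P\cup N\cup Z$ is at most $2k\Gamma+1\le s/2$. Every in-bag subset therefore has sum at most $2s$ in absolute value. Put

$$
g=\frac{s^2}{kH^3}\ge\frac{kH}{\Gamma^2},\qquad \beta=\frac{4\Gamma g}H .
$$

A set containing the in-bag part of $Z_2$ or $Z_3$ has at least $kH^4/\Gamma$ points, so its term in (1) is at most $\beta$. This gives three bounds.

- Features in $\mathcal F_1\cup\mathcal F_2$ separate $Z_2$ from $Z_3$, and have gain at most $2\beta$.
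- Features in $\mathcal F_3$ isolate a subset of $P\cup N$, and have gain at most $2k\Gamma^2+\beta\le2\Gamma^4g/H+\beta$.
- For a feature in $\mathcal F_4$, the in-bag part $A$ inside it has $s_A\ge s/2$ and $|A|\le2kH^3$. Its gain is at least $g/8-\beta$.

Since $(12\Gamma+2\Gamma^4)/H<1/8$, the root uses a feature of $\mathcal F_4$.

For any such feature, let $B=S\setminus A$. Then

$$
|\mu_B|\le\frac{s\Gamma}{2kH^4}<\frac s{4kH^3}\le\mu_A\le\frac{2s\Gamma}{kH^3}\le\frac{2\Gamma^2}H<1 .
$$

Thus residuals in $P$ are strictly closer to $\mu_A$, and residuals in $N$ are strictly closer to $\mu_B$. If the feature's index $i$ is out-of-bag, replacing it by an in-bag index moves one point of $P$ into $A$ and increases the gain. If $j$ is out-of-bag, replacing it by an in-bag index moves one point of $N$ into $B$ and also increases the gain.

So both selected indices are in-bag. Among such features the part sizes are fixed, and the gain is strictly increasing in $r_i-r_j$. The selected indices $i^*,j^*$ therefore satisfy $r_{i^*}=m_P$ and $r_{j^*}=m_N$.

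### C.2 The child containing $i^*$

This child is $Z_1\cup D\cup\{i^*\}\cup(N\setminus\{j^*\})$. We show that every later split preserves two properties:

- all out-of-bag points of $N$ share a node with $i^*$;
- each out-of-bag point of $D$ shares a node with an in-bag point of $N$.

Both hold initially because $|S\cap N|\ge2$. Consider the in-bag partition selected at this child or any descendant.

*Case 1: one part is contained in $D\cup Z_1$.* Some feature of $\mathcal F_1$ induces the partition. The first such feature contains no out-of-bag point of $D$, since deleting that point would give an earlier feature with the same partition. It also excludes $N\cup\{i^*\}$. All points named in the two properties therefore go to the same side.

*Case 2: both parts meet $N\cup\{i^*\}$.* No feature of $\mathcal F_1$ induces the partition. Some feature of $\mathcal F_2$ does, because at least one part avoids $i^*$. The first such feature contains every out-of-bag point of $D$ and no out-of-bag point of $N$. Otherwise, changing one point would give an earlier feature with the same partition. The feature excludes $i^*$, so the first property is preserved. The in-bag part inside it must then meet $N$, so the second property is preserved.

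A leaf predicts the common residual of its in-bag points. This proves the claims for $N$ and $D$.

### C.3 The child containing $j^*$

This child is $(P\setminus\{i^*\})\cup\{j^*\}\cup Z_2\cup Z_3$. Consider any node in its subtree that contains $j^*$, $Z_2$, $Z_3$ and all of $P\setminus S$. Let $Q$ be its set of in-bag points from $P$, and put $w=|r_{j^*}|+s_Q\in[1,k\Gamma]$.

Every in-bag subset of the node has sum at most $2w$ in absolute value. With $\beta'=4\Gamma w^2/(kH^4)$, features in $\mathcal F_1\cup\mathcal F_2$ have gain at most $2\beta'$. The family $\mathcal F_3$ can isolate any nonempty subset of $Q\cup\{j^*\}$. One of $Q$ and $\{j^*\}$ has absolute sum at least $w/2$, and isolating it gives gain at least

$$
\frac{w^2}{4k}-\beta'>2\beta' .
$$

Features in $\mathcal F_4$ can only isolate subsets of $Q\cup\{j^*\}$, and they come later in the order. The selected feature therefore belongs to $\mathcal F_3$.

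Its set $X$ contains no out-of-bag point, since deleting one would give an earlier feature with the same partition. For both forms of an $\mathcal F_3$ feature, $P\setminus X$ lies on the side of $j^*$. Hence all of $P\setminus S$ stays with $j^*$.

Let $A\subseteq Q\cup\{j^*\}$ be the isolated part and $B$ the other part. We have $|\mu_B|\le2\Gamma^2/H^4<1$, and $\mu_A\ne\mu_B$ because the gain is positive. Suppose $A$ contained both $j^*$ and a point of $Q$. If $\mu_A>\mu_B$, moving $j^*$ to $B$ would increase the gain. If $\mu_A<\mu_B$, moving the point of $Q$ would do so. Both new partitions are available in $\mathcal F_3$, a contradiction.

So either $A\subseteq Q$, and the argument repeats at a node with smaller $Q$, or $A=\{j^*\}$. In the second case $P\setminus S$ has reached a leaf with value $m_N$.

Finally, each $Z_\ell$ consists of identical points and has an in-bag member. It therefore receives its own residual. ∎

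## D Instability: Proof of Theorem 5.2

The residuals form a time-homogeneous Markov chain. In each case we specify a class of states, each equipped with a scale at most $\|r\|_\infty$. The initial state belongs to the class at scale one. We show that from any state in the class, with probability at least $1-\eta$, the state $\tau$ rounds later belongs to the class at twice the scale or more. This implies $(\tau,\eta)$-instability.

### D.1 Growth from rare sampling histories

**Parameters.** Fix a window $T$ and $\delta>0$ such that $p:=\mathbb P(Y_i(T)\ge1+\delta)>0$, and let $k\ge4/q$. Let $W$ be the least integer with $(1-q(1-q)/2)^W\le k^{-2}$, and set

$$
\omega=\nu^3(1-\nu)^{2W+1}.
$$

Let $J$ be the least integer with $\omega(1-\nu)^T(1+\delta)^J\ge2$. Define

$$
\tau=JT+2W+1,\qquad
\Gamma_0=\frac{(1+\nu)^{2W+1}}\omega,\qquad
\Gamma_1=(1+\nu)^\tau\Gamma_0,
$$

$$
\Gamma=\frac{4\Gamma_1}{q(1-q)(1-\nu)^\tau},\qquad H=\lceil200\Gamma^4\rceil .
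$$

A state is *good at scale $\lambda$* if:

- it vanishes on $Z$ and has the signs of the labels on $P\cup N\cup D$;
- its magnitudes on $P\cup N$ lie in $[\lambda,\Gamma_0\lambda]$;
- it is at most $\Gamma_1\lambda$ on $D$, and at least $\lambda$ on a set $D'\subseteq D$ with $|D'|\ge(1-q)|D|/2$.

The initial state is good at scale one. Start from any good state, counting time from zero. Put $t_0=JT$. Let $i_0$ have the largest magnitude in $P\cup N$ at time $t_0$, and call that magnitude $U$.

**Sampling events.** Consider the following events.

1. In each of the $\tau$ rounds, the subsample contains at least a $q/2$ fraction of each of $P,N,D',Z_1,Z_2,Z_3$, and omits at least a $(1-q)/2$ fraction of $D$.
2. For every $T\le t\le t_0$, each of $P$ and $N$ contains a point $i\in S_t$ with $Y_i(t)\ge1+\delta$.
3. Each point of the block ($P$ or $N$) opposite to $i_0$ is omitted in some round of $[t_0,t_0+W)$ that includes $i_0$. Each point of the block containing $i_0$ is omitted in some round of $[t_0+W,t_0+2W)$.

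By Chernoff bounds, event 1 fails with probability at most $7\tau e^{-ck}$, where $c=c(q)>0$. For event 2, the number of qualifying points in a given block and round has mean $kqp$ and variance at most its mean. It vanishes with probability at most $1/(kqp)$. Conditionally on the past at $t_0$, event 3 fails with probability at most $2k\cdot k^{-2}$. The total failure probability is at most

$$
\eta=7\tau e^{-ck}+\frac{2\tau}{kqp}+\frac2k. \tag{5}
$$

Assume that all three events hold.

**Regularity persists.** As long as Proposition 5.1 applies, signs are preserved and $Z$ stays at zero. No magnitude falls below $1-\nu$ times its previous value, and the maximum on $P\cup N$ grows by a factor of at most $1+\nu$ per round. Hence magnitudes on $P\cup N$ remain in $[(1-\nu)^\tau\lambda,\Gamma_1\lambda]$. Residuals on $D$ are at most

$$
\Gamma_1\lambda+\nu\sum_{s<\tau}(1+\nu)^s\Gamma_0\lambda\le2\Gamma_1\lambda . \tag{6}
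$$

Event 1 also gives $s_{S_t\cap D}\ge q(1-q)|D|(1-\nu)^\tau\lambda/4$. After division by $(1-\nu)^\tau\lambda$, these bounds imply $\Gamma$-regularity. By induction, the proposition applies in all $\tau$ rounds.

**The extremes grow.** Let $m_t$ be the value of $\min\{m_P,-m_N\}$ in round $t$. For $t<T$ we have $m_t\ge(1-\nu)^T\lambda$. An omission in round $s$ adds at least $\nu m_s$ to the magnitude of a point in $P\cup N$. For $t\ge T$, therefore,

$$
|r_{t,i}|\ge Y_i(t)\min_{t-T\le s<t}m_s .
$$

Event 2 and induction give $m_t\ge(1-\nu)^T(1+\delta)^{\lfloor t/T\rfloor}\lambda$ for $t\le t_0$. Since $U\ge m_{t_0}$, we obtain $\lambda':=\omega U\ge2\lambda$.

**The state becomes good again.** By the first half of event 3, every point in the block opposite to $i_0$ has magnitude at least $\nu(1-\nu)^{t-t_0}U$ for $t_0+W\le t\le\tau$. By the second half, all magnitudes on $P\cup N$ are at least $\nu^2(1-\nu)^{2W}U$ at time $t_0+2W$.

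After the final round, they lie in $[\omega U,(1+\nu)^{2W+1}U]=[\lambda',\Gamma_0\lambda']$. Every point of $D$ omitted in that round gains at least $\nu^3(1-\nu)^{2W}U\ge\lambda'$. By (6), all residuals on $D$ are at most $\Gamma_1\lambda'$. The state is thus good at scale $\lambda'$.

**Part (iii).** Apply Lemma B.1(ii) to obtain $T=O(1/\nu)$, a fixed $\delta>0$, and $p\ge e^{-(I+\varepsilon/4)/\nu}$. Take $k=\lceil e^{(I+\varepsilon/2)/\nu}\rceil$. Then

$$
W=O(1/\nu),\qquad \omega=\Theta(\nu^3),\qquad \tau=O(\nu^{-1}\log(1/\nu)).
$$

Consequently $H$ is at most polynomial in $1/\nu$, and $n\le3kH^4\le e^{(I+\varepsilon)/\nu}$ for small $\nu$. By (5), $\eta\le e^{-\varepsilon/(5\nu)}\le e^{-\nu^{-1/4}}$ for small $\nu$.

**Fixed learning rates.** For fixed $q$ and $\nu$, take $T=\lceil2/\nu\rceil$ and $\delta=1$, so that $p\ge(1-q)^T$. Then $\tau=O(\log k)$, and (5) tends to zero as $k\to\infty$. This proves the last statement of the theorem.

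### D.2 Growth from the mean drift

Let $q\le1/2$, $\Gamma=8/q$ and $H=\lceil200\Gamma^4\rceil$. Then $n=\Theta_q(k)$. Call a subsample *typical* if it contains at least a $q/2$ fraction of each of the six blocks. It is atypical with probability $p_0\le6e^{-qk/8}$. Set $\zeta=n^{-2}$.

If $q<1/2$, take $k$ to be a sufficiently large constant depending on $q$, and then take $\nu$ small. If $q=1/2$, take $k=\lceil32\log(1/\nu)\rceil$, so that $p_0\le6\nu^2$. In either case we may assume that $\zeta$ is as small as needed in terms of $q$, and that

$$
p_0\le\zeta^2,\qquad \nu^{1/3}\le\zeta^2 .
$$

Constants in the error terms below are absolute.

Let $a(r)$ and $b(r)$ be the means of $r$ on $P$ and $N$. Define the linear functionals $\Delta=(a-b)/2$ and $\sigma=(a+b)/2$. A state is *tight*, with scale $\Delta>0$, if:

- $|r_i-r_j|\le\zeta\Delta$ within $P$ and within $N$, and $|r_i|\le\zeta\Delta$ on $Z$;
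- $|\sigma|\le\Delta/10$, and $|r_i-a|\le\Delta/10$ on $D$.

The initial state is tight with scale one.

Start from a tight state, rescale so that $\Delta=1$, and run an *epoch* of $T=\lceil1/\nu\rceil$ rounds. In these units, call a state *loose* if the quantities in the first bullet are at most $2\zeta$, and the residuals on $P\cup N\cup D$ have the signs of their labels and magnitudes in $[1/2,4]$. A loose state with a typical subsample is $\Gamma$-regular. Also, $\|h\|_\infty\le4$ for every subsample at a loose state.

At a loose state, Proposition 5.1 gives

$$
\begin{aligned}
\mathbb Eh_i&=qr_i+(1-q)b+O(\zeta)&&(i\in P\cup D),\\
\mathbb Eh_i&=qr_i+(1-q)a+O(\zeta)&&(i\in N),\\
\mathbb Eh_i&=r_i+O(p_0)&&(i\in Z).
\end{aligned}
$$

For $i,j\in P$, exchanging their memberships in $S$ preserves the sampling law, typicality and $m_N$. The out-of-bag contributions therefore cancel, and

$$
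\mathbb E(h_i-h_j)=q(r_i-r_j)+O(p_0). \tag{7}
$$

The same holds within $N$. Thus each functional $\varphi$ in the following table satisfies $\mathbb E\varphi(h)=\alpha\varphi(r)+O(\beta)$.

| $\varphi(r)$ | $\alpha$ | $\beta$ |
|---|---|---|
| $r_i-r_j$, within $P$ or within $N$ | $q$ | $\zeta^2$ |
| $r_i$, for $i\in Z$ | $1$ | $\zeta^2$ |
| $\sigma$ | $1$ | $\zeta$ |
| $r_i-a$, for $i\in D$ | $q$ | $\zeta$ |
| $\Delta$ | $2q-1$ | $\zeta$ |

Let $\vartheta$ be the first time the state is not loose. Up to time $\min\{\vartheta,T\}$, the martingale part of $(1-\alpha\nu)^{-t}\varphi(r_t)$ has increments $O(\nu)$. By the maximal Azuma inequality, its absolute value exceeds $\nu^{1/3}$ with probability at most $2e^{-c\nu^{-1/3}}$. Except with probability $O(n^2e^{-c\nu^{-1/3}})$, every listed functional therefore satisfies

$$
\varphi(r_t)=(1-\alpha\nu)^t\varphi(r_0)+O(\beta)\qquad(t\le\min\{\vartheta,T\}). \tag{8}
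$$

In particular, $1-O(\zeta)\le\Delta(r_t)\le3$. The other instances of (8) put all signed magnitudes on $P\cup N\cup D$ in $[0.8-O(\zeta),\,3.2+O(\zeta)]$, and bound the first two rows by $\zeta+O(\zeta^2)$. Every such state is loose, so $\vartheta>T$.

At time $T$, the first four rows have contracted by a factor of at most $e^{-q}$, up to their stated errors. Since $\Delta(r_T)\ge1-O(\zeta)$, the state is tight again.

If $q<1/2$, then (8) also gives

$$
\Delta(r_T)\ge1+(1-2q)-O(\zeta)\ge1+\frac{1-2q}2 .
$$

A number of epochs depending only on $q$ doubles the scale. The failure probability is at most $e^{-\nu^{-1/4}}$ for small $\nu$. This proves part (i).

### D.3 Growth at one half

Let $q=1/2$ and keep the notation of D.2. We need a finer estimate of the drift of $\Delta$. Set $m_P$ or $m_N$ to zero if the corresponding block has no in-bag point. At a loose state, Proposition 5.1 and independence of the memberships give

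$$
-\mathbb E\Delta(h)=\tfrac14\big[(\mathbb Em_P-a)+(b-\mathbb Em_N)\big]+O(p_0).
$$

Conditionally on being nonempty, the in-bag part of a block has expected mean equal to the block mean. Hence $b-\mathbb Em_N\ge-O(p_0)$.

Fix two points $1,2\in P$. Both are in-bag with probability $1/4$, and then $m_P$ exceeds the in-bag mean of $P$ by at least $|r_1-r_2|/k$. Hence

$$
\mathbb Em_P-a\ge\frac{|r_1-r_2|}{4k}-O(p_0).
$$

Write $X=(r_1-r_2)/\Delta=O(\zeta)$, and use primes for values after one round. Since $p_0\le6\nu^2$,

$$
\mathbb E[\log\Delta'-\log\Delta]\ge\frac{\nu|X|}{16k}-O(\nu^2). \tag{9}
$$

To offset the last term, we use the fluctuations of $X$:

$$
X'-X=-\nu\,\frac{h_1-h_2-X\Delta(h)}{\Delta-\nu\Delta(h)} .
$$

By (7), this increment has mean $O(\nu\zeta)$. With probability at least $1/3$, the subsample is typical and contains exactly one of $1,2$. Then $|h_1-h_2|\ge1$, and so $|X'-X|\ge\nu/6$. It follows that

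$$
\mathbb E[X'^2-X^2]\ge\frac{\nu^2}{108}-O(\zeta)\,\nu|X|. \tag{10}
$$

Let $V=\log\Delta+K X^2$, with $K$ a sufficiently large absolute constant. Since $\zeta k\to0$, (9) and (10) give

$$
\mathbb E[V'-V]\ge\nu^2,\qquad |V'-V|=O(\nu)
$$

at every loose state. These increments are unaffected by rescaling $r$.

Run $\lceil\nu^{-2}\rceil$ epochs, so that $\nu^{-3}\le\tau\le4\nu^{-3}$. Stop if a state is not loose in its epoch's units, or if an epoch ends in a state that is not tight. By D.2, stopping has probability $O(\nu^{-2}n^2e^{-c\nu^{-1/3}})$. By Azuma's inequality, the stopped martingale part of $V$ falls below $-1/(2\nu)$ with probability at most $e^{-c/\nu}$.

Outside these events, $V$ increases by at least $1/(2\nu)$. Because $KX^2=O(\zeta^2)$, the final state is tight and its scale has more than doubled. The total failure probability is at most $e^{-\nu^{-1/4}}$ for small $\nu$. This proves part (ii). ∎

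## E Variants of the Algorithm

The convergence results already cover each variant below, so only the instability arguments need attention.

**Random tie-breaking.** Suppose ties are resolved uniformly at random among features. If $\mathcal D(k,H)$ has $d$ features, repeat its $\ell$-th feature $R^{d-\ell}$ times. At any node, a copy of the first maximizer is chosen with probability at least $1-1/(R-1)$. There are at most $n\tau$ splits in $\tau$ rounds. The failure probability per doubling therefore increases by at most $n\tau/(R-1)$, which can be made arbitrarily small without changing $n$.

**Constant initialization.** A constant $f_0$ shifts every $r_t$ by a multiple of the all-ones vector and changes no split. The scales used in Appendix D are at most $(\max_i r_i-\min_i r_i)/2$. They remain lower bounds on the sup norm after any such shift.

**Fixed-size subsamples.** Let $q\ne1/2$, and let $S_t$ be uniform among sets of size $\lceil qn\rceil$. The inclusion probability is $q_n=q+O(1/n)$. The Chernoff bounds used above remain valid without replacement (Hoeffding, 1963, Theorem 4). Appendix D.2 uses only these bounds and exchangeability, so it applies with $q_n$ in the drift formulas.

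In D.1, replacing $q$ by $q_n$ changes $qp$ by a factor $1+O(T/n)$. For large $n$, the probability of including one specified point and omitting another is at least $q(1-q)/2$, as the choice of $W$ requires.

It remains to check the variance bound for event 2. Membership indicators under sampling without replacement are negatively associated, as are unions of independent such families (Joag-Dev and Proschan, 1983). In particular, nonincreasing functions of disjoint sets of indicators have nonpositive covariance. Each $Y_i(t)$ is nonincreasing in the earlier indicators of $i$, so the events $\{Y_i(t)\ge1+\delta\}$ are pairwise nonpositively correlated. The same holds for the events $\{i\in S_t\}$, which are independent of earlier rounds. The number of qualifying points thus still has variance at most its mean, and (5) holds up to a constant factor.
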